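# Exact Scaling Laws for Memorization in Kolmogorov–Arnold Networks Beyond the Frozen Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kolmogorov–Arnold Network (KAN) that fits a corrupted label also changes its predictions on clean inputs. The existing scaling laws for this damage freeze the neural tangent kernel (NTK). For grid size $G$ and spline degree $p$, they give a fitting rate $\Theta(Gp^{-2}+p^{-1/2})$ and memorization $M_c=\Theta(\alpha_c^2\sqrt p/G)$ at corruption fit $\alpha_c$. We remove the frozen-kernel assumption. In the localized regime, we reduce the nonlinear gradient flow of a two-layer B-spline KAN of finite width $m$ exactly to single-neuron flows. This gives laws with exact constants for every $p\ge2$. A corruption of fixed size is fitted at rate $mq_p$, where $q_p\sim\sqrt{3/(\pi p)}$, independently of $G$. If the corruption preserves the sign of the label, then $M_c\sim\alpha_c^2\omega_p\bar\rho/(mG)$, where $\omega_p\sim\sqrt{\pi p/6}$ and $\bar\rho$ is the mean hidden-feature density. We also locate a sharp threshold, of order $\sqrt{m/G}$ in the corruption size, at which the frozen-kernel acceleration by $G$ disappears.

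## 1 Introduction

Corrupted labels harm a model when fitting them alters its predictions elsewhere. In KANs (Liu et al., 2025), the grid size and spline degree determine how local such an alteration can be.

Anonymous (2026) quantified this by writing memorization as $M_c=\alpha_c^2V_c$, with corruption fit $\alpha_c$ and population footprint $V_c$. For $N$ localized samples and a frozen NTK, their Theorem 3 gives $\alpha_c(t)=1-e^{-\lambda t/N}+o(1)$, with $\lambda$ linear in $G$. Their Theorem 4 and Corollary 5 give $V_c=\Theta(\sqrt p/G)$ when, in addition, $1\ll p\ll G$ and the first layer dominates the kernel.

For labels of ordinary size, these hypotheses conflict. The first layer dominates only when $m\ll G$. The initial outer splines then have total height about $\sqrt{m/G}$, so moving the hidden activations along them cannot produce an output of order one. The outer splines must change substantially, and so must the kernel.

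We analyze the resulting nonlinear dynamics. Each hidden activation is trapped near its initial position, raises a bump in its outer spline, and locks onto the center of a basis function. These bumps determine both $\alpha_c$ and $V_c$.

**Contributions.**

- **Exact laws for the trained network.** We determine $\alpha_c$, $V_c$ and $M_c$ with both layers trained, without a frozen kernel, first-layer dominance or large degree (Theorems 3 and 4, Corollary 5). The order $\sqrt p/G$ of the footprint survives, while the factor $G$ in the fitting rate does not.
- **A sharp limit of validity for the frozen kernel.** The fitting time jumps from order $N/G$ to order $N/m$ at an explicit corruption size (Theorem 6).
- **A speed limit at every depth.** A lower bound on the fitting time that is independent of $G$ holds on arbitrary data (Proposition 7).

## 2 Related Work

The closest result is the frozen-kernel theory of Anonymous (2026). We use their architecture, initialization variance and decomposition of memorization. The overlap constant $\sqrt{\pi p/6}$ also appears in their proof, where it describes overlap along an input coordinate. In the trained network it arises along the hidden coordinates.

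Other analyses of KAN training address different quantities. Wang et al. (2025) study spectral bias. Gao and Tan (2024) prove convergence for wide two-layer KANs, and Wang et al. (2026) give optimization and generalization bounds. Bagrow (2026) obtains grid-uniform error bounds under a curvature penalty. Experimentally, Rigas et al. (2025) observe NTK spectra collapsing during training, and Ni et al. (2026) find that spline-only KANs fit random labels less efficiently than MLPs. We compute the response to a corruption along a trajectory on which the kernel changes by a diverging factor.

Several ingredients have precedents outside KANs. Chizat et al. (2019) showed that the output scale governs whether linearization is valid. Parameterizing a flow by its integrated residuals is familiar from diagonal networks (Woodworth et al., 2020). Our single-neuron flow is a deterministic relative of the self-attracting diffusions of Cranston and Le Jan (1995). Haas et al. (2023) explain how narrow spikes make interpolation harmless. Our trapping and locking lemmas show that gradient flow builds such spikes, and identify their shape.

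## 3 Preliminaries and Memorization Setup

**B-spline KANs.** Let $B$ be the centered cardinal B-spline of degree $p\ge2$, and put $Z(v)=Gv+(p-1)/2$. The functions $B(Z(\cdot)-b)$, $0\le b<G+p$, form the uniform spline basis on $[0,1]$. For $x\in[0,1]^d$ and $1\le j\le m$, set

$$h_j(x)=\sum_{i,b}U_{jib}B(Z(x_i)-b),\qquad \varphi_j(z)=\sum_bW_{jb}B(z-b),\qquad f(x)=\sum_j\varphi_j(z_j(x)),$$

where $z_j=Z(h_j)$. A superscript $0$ denotes initialization. The first layer has a deterministic initial value. The $W^0_{jb}$ are independent $\mathcal N(0,\tau^2)$, with $\tau^2=\sigma^2/(m(G+p))$. Both layers follow gradient flow on $\frac1{2N}\sum_n(f(x^{(n)})-y_n)^2$. The gradient is locally Lipschitz, so the flow is unique.

**Corrupted labels and memorization.** A second run, from the same initialization, replaces $y_c$ by $\tilde y_c=y_c+\epsilon$. Tildes refer to this run. For an input distribution $\rho$, put

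$$\Delta_c(x,t)=\frac{\tilde f_t(x)-f_t(x)}{\epsilon},\qquad M_c(t)=\mathbb E_{x\sim\rho}\,\Delta_c(x,t)^2 .$$

**Spline kernel.** Let $\Phi(z)=(B(z-b))_{b\in\mathbb Z}$, $k(z,z')=\langle\Phi(z),\Phi(z')\rangle$ and $q(z)=k(z,z)$. Our two constants are

$$q_p=\sum_{b\in\mathbb Z}B(b)^2,\qquad \omega_p=q_p^{-2}\int_{\mathbb R}k(z,0)^2\,dz .$$

| | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|
| $q_p$ | $19/32$ | $1/2$ | $\sim\sqrt{3/(\pi p)}$ |
| $\omega_p$ | $6268/5415$ | $436/315$ | $\sim\sqrt{\pi p/6}$ |

**Localized regime.** Limits are taken as $G\to\infty$. The numbers $d,\sigma$, and $Y,R$ below, are fixed. The data and $p,m,N$ may vary with $G$. We call the problem *localized* if:

- **(L1)** $mNp=o(G)$, and every $h_j^0(x^{(n)})$ lies in $[1/4,3/4]$;
- **(L2)** $|x_i^{(n)}-x_i^{(n')}|\ge(p+1)/G$ for all $i$ and $n\ne n'$;
- **(L3)** $\sum_j\sum_{n\ne n'}2^{-G|h_j^0(x^{(n)})-h_j^0(x^{(n')})|/(2p+2)}\to0$.

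These conditions say that the initial NTK Gram matrix is diagonal, with some margin. They assume nothing about the trajectory. Suppose the inputs are i.i.d. and the $x_i$ and $h_j^0(x)$ have uniformly bounded densities. Then (L2) and (L3) hold in probability when $mN^2p=o(G)$, by a union bound and a first-moment bound.

We write $X=\Theta_P(a)$ if $X/a$ and $a/X$ are both bounded in probability.

## 4 How Trained KANs Memorize: Exact Scaling Laws

We use the two quantities introduced by Anonymous (2026).

**Definition 1 (Corruption fit).** $\alpha_c(t)=\Delta_c(x^{(c)},t)$.

**Definition 2 (Population footprint).** $V_c(t)=M_c(t)/\alpha_c(t)^2$ whenever $\alpha_c(t)\ne0$.

Appendix A develops the single-neuron dynamics, and Appendix B proves the theorems.

### 4.1 Corruption Fitting: Width Accelerates, Grid Size Does Not

The first layer supplies the factor $G$ in the initial kernel, but it can supply only a vanishing part of a large label.

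**Theorem 3 (Exact law for corruption fitting).** *In the localized regime, suppose that $|y_c|,|\tilde y_c|\le Y|\epsilon|$ and $m\log p=o(G\epsilon^2)$. Then, whatever the other labels are,*

$$\sup_{t\ge0}\Big|\alpha_c(t)-\big(1-e^{-mq_pt/N}\big)\Big|\longrightarrow0\quad\text{in probability}.$$

The label hypotheses hold for every fixed pair $y_c\ne\tilde y_c$. The constant also reflects feature learning. The frozen second-layer kernel involves the average of $q$ over a grid cell, which is $151/315$ for cubic splines. Training moves the activations to maxima of $q$, where the value is $1/2$.

### 4.2 Population Footprint: Grid Size and Width Localize, Degree Broadens

The learned bumps lie on the outer edges, so their cost depends on the distribution of the hidden features. We assume the following under $x\sim\rho$.

**(P)** Each $x_i$ has density at most $R$. Each $h_j^0(x)$ has an $R$-Lipschitz density $\rho_j\le R$. The pairs $(x_i,h_j^0(x))$ and $(h_j^0(x),h_l^0(x))$, $j\ne l$, have densities at most $R_2$, which may grow. Finally,

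$$\bar\rho:=\frac1m\sum_j\rho_j\big(h_j^0(x^{(c)})\big)\ge\frac1R .$$

For example, take uniform inputs with $d\ge2$, a fixed interior point $x^{(c)}$, and fixed affine features whose slopes are parallel neither to each other nor to a coordinate axis.

**Theorem 4 (Exact law for population footprint).** *In the localized regime, assume (P), that all labels are at most $Y|\epsilon|$ in absolute value, and that*

$$R_2\,mNp^{3/2}\log^2(2mN)=o(G),\qquad m^2\sqrt p\,\log G=o(G\epsilon^2). \tag{1}$$

*Fix $\alpha_0\in(0,1)$. Uniformly over all $t$ with $\alpha_c(t)\ge\alpha_0$,*

$$V_c(t)=(1+o_P(1))\,\chi\,\frac{\omega_p\bar\rho}{mG}.$$

*Here $\chi=1$ if $y_c\tilde y_c\ge0$. Otherwise $\chi$ is a time-independent random number in $[1/2,1]$.*

The factor $\chi$ appears because labels of opposite signs can build their bumps at different places. For fixed $m,N,R_2$ and labels, (1) reduces to $p^{3/2}=o(G)$. This is the entire range of degrees in which the first layer dominates the initial kernel.

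### 4.3 Net Scaling of Memorization

Multiplying the two laws gives the damage itself.

**Corollary 5 (Exact law for malign memorization).** *Under the hypotheses of Theorem 4, and uniformly over the same times,*

$$M_c(t)=(1+o_P(1))\,\chi\,\frac{\omega_p\bar\rho}{mG}\big(1-e^{-mq_pt/N}\big)^2=\Theta_P\!\Big(\alpha_c(t)^2\frac{\sqrt p}{mG}\Big).$$

For cubic splines and a sign-preserving corruption, this reads

$$M_c(t)\sim\frac{436}{315}\,\frac{\bar\rho}{mG}\big(1-e^{-mt/(2N)}\big)^2 .$$

Thus, in this regime, comparing grids at equal training time and at equal corruption fit gives the same answer to leading order.

## 5 Where the Frozen Kernel Fails: A Sharp Threshold

To isolate the size of the corruption, let the clean label be fitted at initialization. Let $z_j^*$ be the first local maximum of $\varphi_j^0$ reached by ascending from $z_j^0(x^{(c)})$. The total height available from these ascents is

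$$\epsilon_*=\sum_j\big[\varphi_j^0(z_j^*)-\varphi_j^0(z_j^0(x^{(c)}))\big].$$

Let $K_{cc}$ be the initial NTK diagonal at $x^{(c)}$, and let $T_\theta$ be the first time at which $\alpha_c=\theta$.

**Theorem 6 (Threshold for grid acceleration).** *In the localized regime, fix $p\ge2$ and $\theta,\delta\in(0,1)$. Let $y_c=f^0(x^{(c)})$, and let $\epsilon>0$ possibly depend on the initialization. Then $\epsilon_*=\Theta_P(\sqrt{m/G})$ and $K_{cc}=\Theta_P(G)$. Moreover:*

1. *If $\epsilon/\epsilon_*\to0$ in probability, then $\sup_t|\alpha_c(t)-(1-e^{-K_{cc}t/N})|\to0$ in probability.*
2. *If $\theta\epsilon\le(1-\delta)\epsilon_*$, then $T_\theta=\Theta_P(N/G)$.*
3. *If $\theta\epsilon\ge(1+\delta)\epsilon_*$, then $T_\theta=\Theta_P(N/m)$.*

Part 1 establishes the frozen-kernel fitting law for the actual network when the corruption is small. Parts 2 and 3 show that an arbitrarily small fixed relative change in $\epsilon$ can multiply the fitting time by order $G/m$.

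A weaker obstruction needs neither localization nor depth two. Put $A_0=\sum_j\max_b|W^0_{jb}|$. For $p\le G$, the Gaussian maximal inequality gives $A_0=O_P(\sqrt{m\log G/G})$.

**Proposition 7 (Speed limit at any depth).** *Consider gradient flow for a B-spline KAN of any depth whose last layer is as in Section 3. For arbitrary inputs and labels bounded by $Y_0$,*

$$|\alpha_c(t)|\le\frac2{|\epsilon|}\big(A_0+mq_p(Y_0+A_0)\,t\big).$$

For fixed $Y_0,\epsilon$ and $m\log G=o(G)$, reaching a fixed fit therefore takes time at least of order $\sqrt p/m$, with probability tending to one.

## 6 Conclusion

The $\sqrt p/G$ law for memorization holds for fully trained two-layer KANs, with an explicit constant. Grid refinement accelerates fitting only below a threshold of order $\sqrt{m/G}$.

The exact laws concern gradient flow, Gaussian outer coefficients and localized samples. The footprint law also requires $d\ge2$ and corruptions well above the threshold. We make no claim about adaptive optimizers or about experiments with many samples per grid cell.

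## A Kernel and Trajectory Lemmas

Put $\ell=(p+1)/2$. The spline $B$ is even, log-concave and positive exactly on $(-\ell,\ell)$, with $B'<0$ on $(0,\ell)$. Its integer translates sum to one. A spline $\sum_bv_bB(\cdot-b)$ has $L^2(\mathbb R)$ norm at most $\|v\|_2$. Its derivatives of orders $0,1,2$ are bounded by $1,2,4$ times the largest active $|v_b|$, respectively.

Write $H(x,z)=\partial_xk(x,z)$ and $\underline q=\min q$.

**Lemma 8 (Kernel geometry).**

*(a) The function $q$ is even and 1-periodic, and $q'<0$ on $(0,1/2)$. In particular, $0\le k\le q_p$.*

*(b) For $z\le x$, we have $H(x,z)\le\frac{q'(x)}{2q(x)}k(x,z)$.*

*(c) As $p\to\infty$, uniformly in $z$, we have $q(z)\sim\sqrt{3/(\pi p)}$ and $\|k(\cdot,z)\|_{L^2}^2\sim\sqrt{3/(2\pi p)}$.*

*Proof.* (a) Related monotonicity properties appear in Jetter et al. (1991); we argue directly. For $p=2$, $q=\frac{19}{32}-\frac34z^2+\frac32z^4$ on $[0,\frac12]$. For $p=3$, $q=\frac12-\frac12v^2-\frac59v^3$ with $v=z(1-z)$. Both have the required sign of $q'$.

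Let $p\ge4$, $\operatorname{sinc}\xi=\sin(\pi\xi)/(\pi\xi)$, and $u_n(\xi)=\operatorname{sinc}(\xi)\operatorname{sinc}(n-\xi)$. The Fourier coefficients of $q$ are $\hat q_n=\int u_n^{p+1}$. The same identity in degree one, where $q=z^2+(1-z)^2$ on $[0,1]$, gives $\int u_n^2=(\pi n)^{-2}$.

For $n\ge2$ we have $|u_n|\le0.48/(2n-1)$. Indeed, by symmetry take $\xi\le n/2$. Use $\sin^2x\le\frac34|x|$ when $\xi\le\frac12$, and $\xi(n-\xi)\ge(2n-1)/4$ otherwise.

Similarly, $|u_1|\le0.24$ outside $[0,1]$. On $[0,1]$, $u_1$ is nonnegative, symmetric and log-concave, so $u_1\ge27/(8\pi^2)>0.34$ on $[\frac13,\frac23]$. The integral of $u_1^2$ outside $[0,1]$ is therefore at most $\pi^{-2}-0.34^2/3<0.063$. Hence

$$\hat q_1-\sum_{n\ge2}n^2|\hat q_n|\ge\frac{0.34^{p+1}}3-0.063\cdot0.24^{p-1}-\frac1{\pi^2}\sum_{n\ge2}\Big(\frac{0.48}{2n-1}\Big)^{p-1}.$$

At $p=4$ the right side exceeds $0.00151-0.00088-0.00059>0$. Increasing $p$ by one multiplies its first term by $0.34$ and the others by at most $0.24$, so it stays positive. Now use $q'(z)=-4\pi\sum_{n\ge1}n\hat q_n\sin(2\pi nz)$ and $|\sin nx|\le n|\sin x|$.

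(b) On $\{b:B(x-b)>0\}$, log-concavity makes $B'(x-b)/B(x-b)$ nondecreasing in $b$ and $B(z-b)/B(x-b)$ nonincreasing. Their covariance under the weights $B(x-b)^2/q(x)$ is nonpositive, which is the claim.

(c) By Poisson summation,

$$E_z(\xi):=\sum_bB(z-b)e^{2\pi ib\xi}=\sum_n\operatorname{sinc}^{p+1}(\xi+n)\,e^{2\pi i(\xi+n)z}.$$

Thus $|E_z|\le1$ everywhere, and $|E_z|=\operatorname{sinc}^{p+1}+O((2/\pi)^p)$ on $[-\frac12,\frac12]$. Parseval gives $q(z)=\int_{-1/2}^{1/2}|E_z|^2$ and $\|k(\cdot,z)\|_{L^2}^2=\int\operatorname{sinc}^{2p+2}|E_z|^2$. Conclude with the Laplace estimate $\int\operatorname{sinc}^n\sim\sqrt{6/(\pi n)}$. ∎

In particular, $\underline q\asymp q_p\asymp1/\omega_p\asymp p^{-1/2}$, with absolute constants.

**The single-neuron flow.** Let $(w_b(0))_{b\in\mathbb Z}$ be independent standard Gaussians, and fix $z(0)=z_0$ and $\beta\ge1$. With $\phi_s(x)=\langle w(s),\Phi(x)\rangle$, consider

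$$\frac{dw}{ds}=\Phi(z),\qquad\frac{dz}{ds}=\beta\,\phi_s'(z). \tag{2}$$

Primes on $\phi_s$ denote spatial derivatives. Setting $F(s)=\phi_s(z(s))$, we have

$$\phi_s=\phi_0+\int_0^sk(\cdot,z(u))\,du,\qquad F'(s)=q(z)+\beta\phi_s'(z)^2. \tag{3}$$

The system is invariant under $(s,w)\mapsto(-s,-w)$ and under reflection about any point of $\frac12\mathbb Z$. Statements below therefore have negative-time and mirror versions.

**Lemma 9 (Trapping).**

*(a) Suppose $z(s_0)\le x$, $q'(x)\le0$ and $\phi'_{s_0}(x)<0$. Then, for $s\ge s_0$, we have $z(s)\le x$ and $\phi_s'(x)$ is nonincreasing.*

*(b) A nonconstant path $z$ meets each point of $\frac12\mathbb Z$ at most once, and with nonzero velocity.*

*(c) The flow exists for all $s\in\mathbb R$ and satisfies $|z(s)-z_0|\le D$, where $D$ does not depend on $\beta$ and $\mathbb P(D>n(p+1))\le2^{2-n}$. Moreover, $A:=\max\{|w_b(0)|:|b-z_0|\le D+p+1\}$ satisfies $\mathbb EA^r\le C_r(\log p)^{r/2}$.*

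*Proof.* (a) While $z\le x$, Lemma 8(b) gives $\partial_s\phi_s'(x)=H(x,z)\le0$. At a first exit time from $(-\infty,x]$, the velocity would therefore be negative, which is impossible.

(b) Let $z(s_0)=x\in\frac12\mathbb Z$, so that $q'(x)=0$. If $\phi_{s_0}'(x)=0$, then $z\equiv x$ and $w(s)=w(s_0)+(s-s_0)\Phi(x)$ solve (2). By uniqueness the path is constant. Otherwise, say $\phi'_{s_0}(x)<0$. By (a), $z\le x$ and $\phi_s'(x)<0$ from then on. A return to $x$ with negative velocity would require $z>x$ just before it.

(c) Let $D$ be the least multiple of $p+1$ such that $\phi_0'$ takes both signs on the integers of $[z_0-D,z_0]$, and also on those of $[z_0,z_0+D]$. Slopes at integers $p+1$ apart are independent, nondegenerate, centered Gaussians. This gives the tail bound.

Part (a) and its symmetric versions confine $z$. Also $|dw_b/ds|\le1$, so the flow is global. For the moments of $A$, split according to the value of $D$, and use Cauchy–Schwarz and the Gaussian maximal inequality. ∎

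The next lemma must be uniform in $\beta$, because $\beta$ will diverge with $G$.

**Lemma 10 (Locking).** *Fix $p\ge2$ and $\delta\in(0,\frac12)$. There is $S_\delta$, independent of $\beta\ge1$ and $z_0$, with the following property. With probability at least $1-\delta$, some integer $b$ satisfies $|z(s)-b|\le\delta$ for all $s\ge S_\delta$.*

*Proof.* Choose $J\ge1$ so that

$$\mathcal J=\{D\le J,\ \ |w_e(0)|\le J\text{ for }|e-z_0|\le J+p+2\}$$

has probability at least $1-\delta/2$ for every $z_0$. On $\mathcal J$, for $s\ge0$ and $|x-z_0|\le J+2$,

$$|\phi_s'(x)|\le2(J+s),\qquad|\phi_s''(x)|\le4(J+s),\qquad|\partial_s\phi_s'(x)|\le2. \tag{4}$$

We first keep the path away from the minima of $q$. Fix $a\in\frac12+\mathbb Z$ with $0\le a-z_0\le J+1$; points to the left are treated by reflection. Put $b=a-\frac12$ and $g(s)=\phi_s'(a)$.

**Step 1: escape.** Let $0<\eta\le1$ and $0<r\le\eta^2/(24(J+s_0))$. On $\mathcal J$, suppose $g(s_0)\le-\eta$ and $z(s_0)\le a+r$. We claim that $g\le-\eta/2$ from time $s_0$ on, and $z\le a-r$ from time $s_0+1$ on.

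By (4), $\phi_s'(x)\le-\eta/2$ whenever $|x-a|\le r$ and $0\le s-s_0\le4r/\eta$. This time interval has length at most one, and at some time in it $z\le a-r$. At that time, apply Lemma 9(a) at both $a-r$ and $a$.

**Step 2: near-equilibria are unlikely.** Let $\eta\le\frac12$ and $r(s)=B(1)\eta^2/(24(J+s))$. Call $s\ge0$ *critical* if $|g(s)|<\eta$ and $|z(s)-a|\le r(s)$. We show that

$$\mathbb P(\mathcal J\text{ holds and a critical time exists})\le C_p\eta. \tag{5}$$

Let $b^\dagger$ be the largest integer with $B(a-b^\dagger)>0$. Then $b^\dagger>b$ and $\mu:=B'(a-b^\dagger)>0$. Also $B(\cdot-b^\dagger)$ vanishes on $(-\infty,a-1]$.

Condition on all initial coefficients except $\vartheta=w_{b^\dagger}(0)$. Let $T$ be the first time at which $z\ge a-1$. Neither $T$ nor the path of $z$ up to $T$ depends on $\vartheta$. By Lemma 9(b), a path with a critical time stays in $(b-1,b+1)$ between $T$ and that time.

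On this interval use the clock $u=\int_T^sB(z-b)\,ds'$. Then $w_b=w_b(T)+u$, and

$$\frac{dw_e}{du}=\frac{B(z-e)}{B(z-b)},\qquad\frac{dz}{du}=\beta\sum_ew_e\frac{B'(z-e)}{B(z-b)}.$$

For $e>b$, the first ratio is nondecreasing in $z$ by log-concavity, and $B'(z-e)\ge0$. For $e<b$, both statements reverse. Consider the finitely many active variables $z$, $(w_e)_{e>b}$ and $(-w_e)_{e<b}$. Each right-hand side is locally Lipschitz and nondecreasing in the other variables. Kamke's comparison theorem says that such a system on an open box preserves coordinatewise order (see Smith, 1995, Chapter 3).

For $\vartheta>\vartheta'$, we therefore have $z^\vartheta\ge z^{\vartheta'}$ at equal $u$. Integrating the equations for $w_e$ then gives

$$g^\vartheta-g^{\vartheta'}\ge\mu(\vartheta-\vartheta').$$

Suppose both paths satisfy $\mathcal J$, both have critical times, and $\mu(\vartheta-\vartheta')\ge3\eta$. Take the smaller of their critical $u$-values, and let $s,s'$ be the corresponding times on the two paths. Say this value is critical for $\vartheta$; the other case is its mirror image. Then

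$$g^{\vartheta'}(s')\le-2\eta,\qquad z^{\vartheta'}(s')\le a+r(s).$$

Since $B(1)\le du/ds\le1$, we have $J+s'\le(J+s)/B(1)$. Step 1 thus applies with $2\eta$ and radius $r(s)$. It gives $g^{\vartheta'}\le-\eta$ from $s'$ on, which contradicts the critical time of that path. The relevant values of $\vartheta$ therefore form a set of diameter at most $3\eta/\mu$, proving (5).

Fix $\eta$ so small that the sum of (5) over all $a$ with $|a-z_0|\le J+1$ is at most $\delta/2$. From now on, assume $\mathcal J$ and that there are no critical times.

**Step 3: escape occurs in bounded time.** We show, by induction from left to right on $a\ge z_0$, that $|z(s)-a|\ge r_a>0$ for $s\ge S_a$. The constants depend only on $p,J,\eta$.

Let $S_0=0$ for the first $a$, and $S_0=S_{a-1}$ afterwards. If $z<a-1$ at a time after $S_0$, this persists, by Lemma 9(b) or by the induction hypothesis. For $z\in[a-1,a]$, pairing indices symmetrically about $a$ gives

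$$H(a,z)=\sum_{e<a}B'(a-e)\big[B(z-e)-B(z-2a+e)\big]\le B'(\tfrac12)\big[B(z-b)-B(z-b-1)\big].$$

The last bracket is positive on $[a-1,a)$ and has a simple zero at $a$. Hence $H(a,z)\le-\gamma_0(a-z)$ for some $\gamma_0(p)>0$.

Since $\int^\infty r(s)\,ds=\infty$, we can choose $S_1$ with $\gamma_0\int_{S_0}^{S_1}r\ge2(J+S_0)+1$. There are three cases.

- If $z<a-1$ somewhere in $[S_0,S_1]$, it remains there.
- If $a-1\le z(s)\le a-r(s)$ throughout $[S_0,S_1]$, then $g(S_1)\le-1$, and Step 1 applies.
- Otherwise, since $z_0\le a$, some $s\le S_1$ has $|z(s)-a|\le r(s)$. This time is not critical, so Step 1 or its mirror image applies.

In every case we may take $S_a=S_1+1$ and $r_a=r(S_1)$.

**Step 4: contraction.** After a bounded time, the path now satisfies $|z-b|\le\nu_0$ for some integer $b$ and a fixed $\nu_0<\frac12$. For $\nu\in[\delta,\nu_0]$ and $|z-b|\le\nu$, Lemma 8(a,b) gives $H(b+\nu,z)<0$. By compactness, there is $\gamma\in(0,\delta)$ such that $H(x,z)\le-\gamma$ for all these $\nu,z$ and all $x\in[b+\nu-\gamma,b+\nu]$.

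Suppose $|z-b|\le\nu$ from time $S'$ on. By (4), $\phi_s'\le-1$ on that interval once $s\ge S'+(2(J+S')+1)/\gamma$. Likewise, $\phi_s'\ge1$ on its mirror image. Since $\beta\ge1$, one time unit later $|z-b|\le\nu-\gamma$, and this persists. At most $1/\gamma$ repetitions finish the proof. ∎

**Lemma 11 (One bump per neuron).** *Let $p$ be constant or tend to infinity, and let $q_pS/\sqrt{\log p}\to\infty$. There is a random $\zeta$ with $\|k(\cdot,\zeta)\|_{L^2}^2=(1+o(1))\omega_pq_p^2$ such that, uniformly in $\beta\ge1$ and $z_0$,*

$$\mathbb E\sup_{0\le s\le S}|F(s)-q_ps|=o(q_pS),\qquad\mathbb E\int_0^S\|\Phi(z(s))-\Phi(\zeta)\|_2^2\,ds=o(q_pS).$$

*Proof.* The two identities in (3) give

$$-A+\int_0^sq(z(u))\,du\le F(s)\le A+q_ps. \tag{6}$$

We have $\mathbb EA=o(q_pS)$. For the first claim it thus suffices to show that $\mathbb E\int_0^S(q_p-q(z))\,ds=o(q_pS)$.

For constant $p$, let $\zeta$ be the integer nearest to $z(S)$. Both integrands are bounded. On the event of Lemma 10, they are $O(\delta)$ after time $S_\delta$. Let $S\to\infty$ and then $\delta\to0$.

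For $p\to\infty$, Lemma 8(c) gives $q_p-\underline q=o(q_p)$. Take $\zeta=z(S)$. By (3),

$$\int_0^Sk(z(s),\zeta)\,ds=F(S)-\phi_0(\zeta)\ge\underline qS-2A.$$

Expanding the square bounds the second integral by $2(q_p-\underline q)S+4A$. ∎

**From neurons to the network.** Put

$$\kappa(x,x')=\sum_ik(Z(x_i),Z(x_i')),\qquad\kappa_n=\kappa(x^{(n)},x^{(n)}),\qquad\beta_n=G^2\tau^2\kappa_n.$$

By (L1), $\beta_n\asymp G/(m\sqrt p)\to\infty$. Extend each $W_j^0/\tau$ to $\mathbb Z$ by independent standard Gaussians.

Run (2) from these coefficients, with $z_0=z_j^0(x^{(n)})$ and $\beta=\beta_n$. Denote the resulting objects by $z_{jn}$, $F_{jn}$, $D_{jn}$ and $A_{jn}$. Let $I_{jn}$ be the interval of radius $D_{jn}+p+1$ about $z_{jn}(0)$, and set $\mathcal F_n=\tau\sum_jF_{jn}$.

**Lemma 12 (Exact reduction).** *In the localized regime, with probability tending to one, all $I_{jn}$ lie in $Z([0,1])$ and, for each $j$, they are disjoint. On this event, for any labels, define $s_n(t)$ by*

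$$N\tau\,\dot s_n=y_n-\mathcal F_n(s_n),\qquad s_n(0)=0. \tag{7}$$

*Then $f_t(x^{(n)})=\mathcal F_n(s_n)$, and*

$$\varphi_j=\varphi_j^0+\tau\sum_n\int_0^{s_n}k(\cdot,z_{jn}(s))\,ds,\qquad z_j(x)=z_j^0(x)+\sum_n\frac{\kappa(x,x^{(n)})}{\kappa_n}\big(z_{jn}(s_n)-z_{jn}(0)\big). \tag{8}$$

*Proof.* By Lemma 9(c), the radius of $I_{jn}$ is at least $r$ with probability at most $C2^{-r/(p+1)}$. A union bound using (L1) and (L3) proves the first assertion.

Since $\mathcal F_n'\ge m\tau\underline q$, the solution of (7) is global and moves monotonically toward $\mathcal F_n^{-1}(y_n)$. Define

$$W_j=W_j^0+\tau\sum_n\int_0^{s_n}\Phi(z_{jn}(s))\,ds,\qquad U_{ji}=U_{ji}^0+\sum_n\frac{z_{jn}(s_n)-z_{jn}(0)}{G\kappa_n}\,\Phi(Z(x_i^{(n)})).$$

These parameters give (8). By (L2), $z_j(x^{(n)})=z_{jn}(s_n)$. By disjointness, $\varphi_j/\tau$ agrees near this point with the spline of flow $(j,n)$ at time $s_n$. Hence $f_t(x^{(n)})=\mathcal F_n(s_n)$.

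Write $e_n=y_n-f_t(x^{(n)})$. Differentiating, and using (2) and (7), gives

$$\dot W_j=\frac1N\sum_ne_n\Phi(z_{jn}),\qquad\dot U_{ji}=\frac1N\sum_ne_n\,G\,\varphi_j'(z_{jn})\,\Phi(Z(x_i^{(n)})).$$

These are the gradient-flow equations, and their solution is unique. ∎

## B Proofs of Theorems 3, 4, 6 and Proposition 7

In B.1–B.3 we work on the event of Lemma 12. By passing to subsequences, we may assume that $p$ is constant or tends to infinity. The two runs share every clock $s_n$ except $s_c$.

### B.1 Proof of Theorem 3

Put $S=2Y|\epsilon|/(m\tau q_p)$ and $\bar\alpha(t)=1-e^{-mq_pt/N}$. Since $m\tau\le\sigma\sqrt{m/G}$, the hypothesis gives $q_pS/\sqrt{\log p}\to\infty$. Apply Lemma 11 in both time directions and sum over $j$. By Markov's inequality,

$$E_0:=\sup_{|s|\le S}|\mathcal F_c(s)-m\tau q_ps|=o_P(|\epsilon|).$$

When $E_0<Y|\epsilon|$, both labels lie between $\mathcal F_c(-S)$ and $\mathcal F_c(S)$. Both clocks then remain in $[-S,S]$.

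By (7), $v=m\tau q_ps_c$ satisfies $\dot v=\frac{mq_p}N(y_c-v+e(t))$, with $|e|\le E_0$. Variation of constants gives

$$|m\tau q_ps_c(t)-y_c\bar\alpha(t)|\le E_0\quad\text{for all }t\ge0. \tag{9}$$

Thus $|f_t(x^{(c)})-y_c\bar\alpha(t)|\le2E_0$. The same estimates hold for the corrupted run, so $\sup_t|\alpha_c-\bar\alpha|\le4E_0/|\epsilon|$. ∎

### B.2 Proof of Theorem 4 and Corollary 5

Condition (1) implies the hypothesis of Theorem 3, and also $A_0=o_P(|\epsilon|)$. All estimates below are uniform in $t$.

**Sizes and supports.** Let $\Lambda=C_1p\log(2mN)/G$, which tends to zero. For a large constant $C_1$, every $I_{jn}$ has radius at most $G\Lambda$, with probability arbitrarily close to one. Work on this event.

We have $|s_n|\le(|y_n|+A_0)/(m\tau\underline q)$. Each bump in (8) is therefore $O(|\epsilon|/m)$ and supported in its own interval $I_{jn}$.

By (L2), each coordinate of $x$ is at distance less than $(p+1)/G$ from at most two training coordinates. Hence $\sum_n\kappa(x,x^{(n)})/\kappa_n\le2q_p/\underline q$. In both runs, it follows that $|z_j(x)-z_j^0(x)|\le CG\Lambda$.

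Let $X_n=\{x:\kappa(x,x^{(n)})\ne0\}$, which is covered by $d$ coordinate slabs of width $2(p+1)/G$. Outside $\bigcup_nX_n$, the hidden features do not move. Outside $X_c$, they agree in the two runs.

**Removing the feature displacement.** Put $\psi_j=\tilde\varphi_j-\varphi_j$ and $\varphi_j^1=\varphi_j-\varphi_j^0$. The function $\psi_j$ is supported in $I_{jc}$. Suppressing $x$,

$$\tilde f-f=\sum_j\psi_j(z_j^0)+\sum_j\big[\psi_j(\tilde z_j)-\psi_j(z_j^0)+\varphi_j^1(\tilde z_j)-\varphi_j^1(z_j)\big]+\sum_j\big[\varphi_j^0(\tilde z_j)-\varphi_j^0(z_j)\big].$$

The $j$th bracket of the second sum is $O(|\epsilon|/m)$. It vanishes unless one of the following holds:

- $x\in\bigcup_nX_n$ and $|h_j^0(x)-h_j^0(x^{(c)})|\le C\Lambda$;
- $x\in X_c$ and $|h_j^0(x)-h_j^0(x^{(n)})|\le C\Lambda$ for some $n$.

By (P), these events have $\rho$-measure $O(R_2N\Lambda^2)$. By Minkowski's inequality, the second sum has squared $L^2(\rho)$ norm $O(\epsilon^2R_2N\Lambda^2)$.

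The third sum has squared norm at most $4A_0^2\rho(X_c)=O_P(mp\log G/G^2)$. In the square of the first sum, the terms with $j\ne l$ contribute $O(\epsilon^2R_2\Lambda^2)$ in total. By (1), all three quantities are $o_P(\epsilon^2\omega_p/(mG))$.

A change of variables evaluates the remaining terms:

$$\sum_j\mathbb E_\rho\,\psi_j(z_j^0(x))^2=\frac1G\sum_j\Big(\rho_j\big(h_j^0(x^{(c)})\big)+O(\Lambda)\Big)\|\psi_j\|^2_{L^2(\mathbb R)}. \tag{10}$$

**Shape of the bumps.** Let $\zeta_j^\pm$ be the points of Lemma 11 for flow $(j,c)$ in the two time directions. Define

$$\psi_j^*=\frac{\bar\alpha(t)}{mq_p}\Big[\tilde y_c\,k\big(\cdot,\zeta_j^{\operatorname{sgn}\tilde y_c}\big)-y_c\,k\big(\cdot,\zeta_j^{\operatorname{sgn}y_c}\big)\Big],$$

with either sign allowed for a zero label. By (8), (9), the $L^2$ bound for splines and Cauchy–Schwarz,

$$\|\psi_j-\psi_j^*\|_{L^2}^2\le\frac{CE_0^2}{m^2q_p}+C\tau^2S\int_{-S}^S\big\|\Phi(z_{jc}(s))-\Phi(\zeta_j^{\operatorname{sgn}s})\big\|_2^2\,ds.$$

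By Lemma 11, the sum over $j$ is $o_P(\epsilon^2/(mq_p))=o_P(\epsilon^2\omega_p/m)$. Moreover,

$$\|\psi_j^*\|_{L^2}^2=(1+o(1))\,\chi_j\,\bar\alpha^2\epsilon^2\omega_p/m^2 .$$

If $y_c\tilde y_c\ge0$, the bracket defining $\psi_j^*$ is $\epsilon$ times a single kernel section, so $\chi_j=1$. Otherwise it is $\epsilon$ times a convex combination of two nonnegative sections with asymptotically equal norms. We may then take $\chi_j\in[\frac12,1]$, independent of $t$.

Let $\chi$ be the average of the $\chi_j$ with weights $\rho_j(h_j^0(x^{(c)}))$. Substituting in (10), and applying the triangle inequality to the negligible terms, gives

$$M_c(t)=\frac{\omega_p}{mG}\big(\chi\bar\rho\,\bar\alpha(t)^2+o_P(1)\big).$$

Since $\alpha_c=\bar\alpha+o_P(1)$ and $\bar\rho\ge1/R$, both statements follow on $\{t:\alpha_c(t)\ge\alpha_0\}$. ∎

### B.3 Proof of Theorem 6

**Reduction.** Drop the index $c$ from the single-neuron flows. Note that $m\beta\asymp G$ and $\beta\to\infty$. The clean clock stays at zero. Put $Q(s)=\frac1m\sum_j(F_j(s)-F_j(0))$. The corrupted clock satisfies

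$$\alpha_c=m\tau Q(s)/\epsilon,\qquad N\tau\dot s=\epsilon(1-\alpha_c).$$

Define $s_\theta$ by $m\tau Q(s_\theta)=\theta\epsilon$. Before $T_\theta$ we have $1-\theta\le1-\alpha_c\le1$, so

$$T_\theta\asymp\frac Nm\,\frac{s_\theta}{Q(s_\theta)}. \tag{11}$$

**Size of the threshold.** For one neuron, let $\Gamma=\phi_0(z^*)-\phi_0(z_0)$ be its ascent. Then $\epsilon_*=m\tau\bar\Gamma$, where $\bar\Gamma$ is the average over neurons. The ascent stays within the trap, where $|\phi_0''|\le4A$. Hence

$$\phi_0'(z_0)^2/(8A)\le\Gamma\le2A.$$

The Gaussian $\phi_0'(z_0)$ has variance bounded above and below, uniformly in $z_0$. Thus $\Gamma$ and $\phi_0'(z_0)^2$ have bounded means, and their probabilities of lying below $\gamma$ tend to zero uniformly as $\gamma\to0$. Apply Markov's inequality to their averages and to the fraction of terms below $\gamma$. Both averages are $\Theta_P(1)$.

This proves the claim about $\epsilon_*$. It also gives $K_{cc}=mQ'(0)=\Theta_P(G)$.

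**Initial phase.** Let $\Psi(u)=Q(u/\beta)$, so that $\Psi'(0)=K_{cc}/(m\beta)=\Theta_P(1)$. For each neuron, with $s=u/\beta$,

$$\frac{dz}{du}=\phi_s'(z),\qquad\frac d{du}\phi_s'(z)=\phi_s''(z)\phi_s'(z)+\frac{q'(z)}{2\beta}\quad\text{a.e.}$$

By (3), $\Psi'$ is Lipschitz on $[0,\beta]$ with constant at most $\frac Cm\sum_j(1+A_j)^3=O_P(1)$. Since $\Psi$ is increasing, for each fixed $V$,

$$\Psi(u)/u=\Theta_P(1)\quad\text{uniformly for }0<u\le V. \tag{12}$$

If $\epsilon/\epsilon_*\to0$, then $\Psi(u)\le\epsilon/(m\tau)=o_P(1)$ along the whole trajectory. Hence $u=o_P(1)$ throughout, and uniformly in $t$,

$$\dot\alpha_c=\frac{m\beta\Psi'(u)}N(1-\alpha_c)=(1+o_P(1))\frac{K_{cc}}N(1-\alpha_c).$$

Integration proves part 1.

**Plateau.** We claim that, uniformly in $z_0$,

$$\mathbb E|F(s)-F(0)-\Gamma|\to0\quad\text{as }s\downarrow0\text{ and }\beta s\to\infty. \tag{13}$$

By periodicity and compactness, assume $z_0\to\bar z$. Almost surely, $\phi_0'$ is nonzero at $\bar z$ and at every knot.

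Its zeros are also almost surely simple, by Bulinskaya's lemma on each knot interval. That lemma states that a $C^1$ process on a compact interval, with uniformly bounded one-point densities, almost surely has no common zero with its derivative (Azaïs and Wschebor, 2009, Chapter 1).

Say $\phi_0'(\bar z)>0$, and let $z^*$ be the next zero to the right. For small $\gamma$, the slope $\phi_0'$ has a positive minimum on $[\bar z-\gamma,z^*-\gamma]$ and is negative at $z^*+\gamma$. Up to time $s$, slopes change by at most $2s\to0$. Since $\beta s\to\infty$, eventually $|z(s)-z^*|\le\gamma$.

Hence $F(s)-F(0)-\Gamma\to0$ almost surely. Its absolute value is at most $4A+s$, which is uniformly integrable. This proves (13).

**The two sides.** By (13), Markov's inequality and $\bar\Gamma=\Theta_P(1)$, we can choose constants $V$ large and $s_0$ small such that, for large $G$ and with probability arbitrarily close to one,

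$$Q(V/\beta)\ge(1-\delta)\bar\Gamma,\qquad Q(s_0)\le(1+\delta)\bar\Gamma.$$

In part 2, this gives $s_\theta\le V/\beta$. Equations (11) and (12) yield $T_\theta=\Theta_P(N/(m\beta))=\Theta_P(N/G)$.

In part 3, it gives $s_\theta\ge s_0$. By (3) and (6),

$$\underline q\le\frac{Q(s_\theta)}{s_\theta}\le q_p+\frac2{ms_0}\sum_jA_j=O_P(1).$$

Equation (11) yields $T_\theta=\Theta_P(N/m)$. ∎

### B.4 Proof of Proposition 7

Let $z_j(x,t)$ be the inputs to the last layer in grid coordinates, and let $e_n$ be the residuals. Let $k_G$ be the kernel $k$ with its sum restricted to the trainable indices, so that $0\le k_G\le q_p$. Integrating the last-layer equation gives

$$f_t(x)=\sum_j\varphi_j^0(z_j(x,t))+\frac1N\sum_{n,j}\int_0^te_n(u)\,k_G\big(z_j(x,t),z_j(x^{(n)},u)\big)\,du.$$

The first sum is bounded by $A_0$. The loss is nonincreasing, so $\frac1N\sum_n|e_n(u)|\le Y_0+A_0$ by Cauchy–Schwarz. Therefore $|f_t(x)|\le A_0+mq_p(Y_0+A_0)t$. Apply this bound to both runs at $x^{(c)}$ and divide by $|\epsilon|$. ∎
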